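# Convex Concentration for Partially Observed Vector Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for high-dimensional time series start from an assumption on the noise at one time step, but their proofs need concentration of the whole data matrix. Jalali and Willett, studying autoregressions with missing entries, assume the convex concentration property for each innovation and use it for the entire sequence. We ask how much of this property actually reaches the data. For independent innovations and every stable transition matrix, we determine the worst-case convex concentration constant of the observed trajectory up to universal factors. If the length $n$ exceeds a multiple of the peak gain and the missing rate is at most one half, the constant is the peak gain plus $\sqrt{\log n}$ times the largest $\ell_2$ norm of an impulse response. This follows from a two-sided estimate for arbitrary linear images of independent vectors. In particular, stacking $n$ independent convexly concentrated vectors costs at most a factor of order $\sqrt{\log n}$, whatever their dimensions, which was known for scalars. The proof rests on 1) a convex core that replaces truncation for high-dimensional laws, and 2) a convex distance inequality that records the direction in which each vector leaves its core.

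## 1 Introduction

Consider the $p$-dimensional autoregression

$$w_{t+1}=Bw_t+\epsilon_t,\qquad t=0,\dots,n-1,\qquad w_0=0, \tag{1}$$

with independent centered innovations $\epsilon_t$. Each entry of $W=[w_1\cdots w_n]$ is replaced by zero with probability $\delta\in[0,1)$, independently of everything else. The result is the data matrix $\bar W$, which we regard as a vector in $\mathbb R^{np}$.

Following [Ada15], the *convex concentration constant* $\mathsf c(X)$ of a random vector is the least $c$ such that, for every convex 1-Lipschitz $f$, the variable $f(X)$ is integrable and

$$\mathbb P\big[\,|f(X)-\mathbb Ef(X)|\ge t\,\big]\le 2e^{-t^2/c^2}\quad\text{for all }t>0 .$$

Jalali and Willett [JW18] estimate a sparse $B$ from $\bar W$ assuming a bound on $\mathsf c(\epsilon_t)$. This allows both discrete noise and dependence among the coordinates of $\epsilon_t$. Their Section 5 treats the assumption as interchangeable with the same property for the stacked vector $(\epsilon_0,\dots,\epsilon_{n-1})$. The constant is not preserved by stacking, even for independent scalars [HT23]. This leads to our question:

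> If each innovation satisfies $\mathsf c(\epsilon_t)\le1$, how large can $\mathsf c(\bar W)$ be, and which features of $B$ decide this?

After reviewing earlier work and the relevant quantities, we give the answer in Section 2 and discuss it in Section 3. Section 4 proves a convex distance inequality for independent unbounded vectors, and Section 5 derives the upper bounds from it. Three supporting lemmas and the lower bounds are proved in the Appendix.

### 1.1 Prior Art and Remaining Challenges

Independent vectors in the unit ball can be stacked at no cost [Tal95, Mau91]. Laws with this dimension-free behavior are described by weak transport inequalities [GRST17], with explicit criteria on the line [GRSST18]; see [FMNW18, AS19] for the sub-exponential analogue. These conditions are strictly stronger than $\mathsf c(X)<\infty$.

For $n$ independent sub-Gaussian *scalars*, stacking costs $\sqrt{\log n}$ [KZ20], and Huang and Tikhomirov [HT23] found the optimal tail. An extension to tensor powers of such vectors is given in [Hu26]. If all innovation entries are independent, these results bound $\mathsf c(W)$ by the peak gain times $\sqrt{\log(np)}$. For general convexly concentrated *vectors*, the dimension-free bounds we know of are polynomial in the number of blocks. Martingale differences give $\sqrt n$; see also [LC18, Appendix B.4]. Later work on autoregression with missing data assumes Gaussian innovations [DC21] or independent entries [RTW26].

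There are two obstacles. First, the scalar arguments use the fact that each variable is usually within $\sqrt{\log n}$ of its mean, whereas a vector may be at distance $\sqrt p$. Second, treating the dynamics as a Lipschitz map attaches the logarithm to the peak gain, which can be far too pessimistic.

### 1.2 Matrix Quantities

We write $|\cdot|$ for the Euclidean norm, $d(x,K)$ for the distance to a set, $A'$ for the transpose, and $\|A\|$ for the spectral norm. The largest column and row norms are $\|A\|_{1\to2}$ and $\|A\|_{2\to\infty}$. The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants.

For nonnegative numbers with decreasing rearrangement $b_{(1)}\ge\dots\ge b_{(n)}$, let

$$\beta(b_1,\dots,b_n)=\max_i\, b_{(i)}\sqrt{\log(i+1)} .$$

This is nondecreasing in each argument. We also use the moment form of sub-Gaussian tails [Ver18, Proposition 2.5.2]:

$$\mathsf c(X)\asymp\sup_f\,\sup_{u\ge1}\,u^{-1/2}\,\|f(X)-\mathbb Ef(X)\|_{L_u}, \tag{2}$$

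where $f$ ranges over convex 1-Lipschitz functions. Each such $f$ has $\operatorname{Var}f(X)\le2\mathsf c(X)^2$.

### 1.3 Characteristics of the Model

Suppose that the spectral radius $\rho(B)$ is less than one. The analysis in [JW18] uses the peak gain and its columnwise version,

$$\vartheta_1=\max_{|z|=1}\|(I-Bz)^{-1}\|,\qquad \vartheta_2=\max_{|z|=1}\|(I-Bz)^{-1}\|_{1\to2}.$$

We also need the observability Gramian and its norm,

$$G=\sum_{j\ge0}(B^j)'B^j,\qquad \vartheta_3=\|G\|^{1/2}.$$

Thus $v'Gv$ is the total energy of the response to a single shock $v$. Let $G_{(1)}\ge\dots\ge G_{(p)}$ be the diagonal entries of $G$. Parseval's identity gives $\vartheta_3\le\vartheta_1$ and $G_{(1)}\le\vartheta_2^2$.

## 2 Main Results

Fix $B$, $n$ and $\delta$. Let $\mathsf C_{\rm vec}$ be the supremum of $\mathsf c(\bar W)$ over independent centered innovations with $\mathsf c(\epsilon_t)\le1$. Let $\mathsf C_{\rm ent}$ be the supremum when, instead, all $np$ innovation entries are independent and centered, each with constant at most one.

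**Theorem 1 (main result).** *Suppose $\rho(B)<1$, $n\ge4\vartheta_1$ and $\delta\le1/2$. Then*

$$\mathsf C_{\rm vec}\asymp\vartheta_1+\vartheta_3\sqrt{\log n},$$

$$\mathsf C_{\rm ent}\asymp\vartheta_1+\max_{j\le p}\sqrt{G_{(j)}\log(nj)}\ \le\ \vartheta_1+\vartheta_2\sqrt{\log(np)} .$$

*The upper bounds hold for all $n\ge2$ and $\delta<1$. The lower bounds are attained by innovations that are i.i.d. in time. They hold for all $\delta<1$ if their second terms are multiplied by $\sqrt{1-\delta}$.*

This is a consequence of a result that needs no Toeplitz structure or stability. Given matrices $A_i\in\mathbb R^{N\times p_i}$, put

$$a=\big\|[A_1\cdots A_n]\big\|,\qquad b=\beta(\|A_1\|,\dots,\|A_n\|),\qquad \gamma=\max_i\|A_i\|_{2\to\infty}.$$

Let $M=\operatorname{diag}(m)$, where $m$ has i.i.d. Bernoulli$(1-\delta)$ entries independent of everything else.

**Theorem 2.** *Let $\mathsf C$ be the supremum of $\mathsf c\big(M\sum_iA_iX_i\big)$ over independent centered $X_i\in\mathbb R^{p_i}$ with $\mathsf c(X_i)\le1$. For every $\delta\in[0,1)$,*

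$$a+\sqrt{1-\delta}\;b\ \lesssim\ \mathsf C\ \lesssim\ a+\min\big\{b,\ \sqrt{1-\delta}\;b+\gamma\log(n+1)\big\}.$$

*In particular, $\mathsf C\asymp a+b$ when $\delta\le1/2$.*

For plain stacking, the proof gives the sharp growth of all moments.

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent vectors of arbitrary dimensions with $\mathsf c(X_i)\le1$, and let $X=(X_1,\dots,X_n)$. For every convex 1-Lipschitz $f$ and every $u\ge1$,*

$$\|f(X)-\mathbb Ef(X)\|_{L_u}\lesssim\sqrt{u\log(e+n/u)} .$$

The scalar case is the moment form of [HT23, Theorem 1.3], which is shown there to be optimal. Thus blocks of any dimension behave no worse than scalars.

## 3 Remarks on the Main Quantities

### 3.1 The Support

Gaussian innovations give $\mathsf c(\bar W)\asymp\vartheta_1$. The second term in Theorem 1 comes from a shock of size $\sqrt{\log n}$, which the assumption permits about once per trajectory. Such a shock is amplified by its own impulse response, which may be much smaller than the peak gain.

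This gives a new meaning to the ratio $\theta_0=\vartheta_2^2/\vartheta_1^2$ of [JW18]. If $\theta_0\log(np)\lesssim1$, then independent sub-Gaussian entries always produce a trajectory with convex concentration of the Gaussian order, although the noise itself may not have it.

The three supports compared in [JW18] behave as follows. In each case there are $p-1$ unit entries off the diagonal, and the hypotheses of Theorem 1 are assumed.

| Support of $B$ | $\vartheta_1$ | $\mathsf C_{\rm vec}$ | $\mathsf C_{\rm ent}$ |
|---|---|---|---|
| one column | $\sqrt p$ | $\sqrt{p\log n}$ | $\sqrt{p\log n}$ |
| one row | $\sqrt p$ | $\sqrt{p\log n}$ | $\sqrt p+\sqrt{\log n}$ |
| chain | $p$ | $p+\sqrt{p\log n}$ | $p+\sqrt{p\log n}$ |

### 3.2 The Missing Rate

The factor $\sqrt{1-\delta}$ is real. In the one-column example $\gamma=1$. If also $p\ge\log^2n$, then Theorems 1 and 2 give

$$\mathsf C_{\rm vec}\asymp\sqrt p\,\big(1+\sqrt{(1-\delta)\log n}\big)\quad\text{for every }\delta<1.$$

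Our bounds do not match when $\delta$ is near one and $\gamma\log(n+1)$ dominates the lower bound. The gap is then at most a factor of order $\min\{(1-\delta)^{-1/2},\sqrt{\log(n+1)}\}$.

### 3.3 Dimension-independence

The formula for $\mathsf C_{\rm vec}$ does not contain $p$. For example, for any set $T$ of unit vectors, $\sup_{v\in T}|\bar W'v|$ has sub-Gaussian fluctuations of order at most $\vartheta_1+\vartheta_3\sqrt{\log n}$. This covers the largest singular value of the data and its sparse versions. The Hanson–Wright inequality of [Ada15] also applies directly to $\bar W$, with the randomness of the mask included.

### 3.4 An Assumption We Cannot Avoid

Independence cannot be weakened to the temporal uncorrelatedness assumed in [JW18]. Take $p=1$, $B=0$, $\delta=0$ and $\epsilon_t=\sigma r_t$, where the $r_t$ are independent random signs and $\sigma$ is independent and uniform on $\{1,2\}$. These are bounded martingale differences. However, $|W|=\sigma\sqrt n$, so $\mathsf c(W)\gtrsim\sqrt n$.

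## 4 A Convex Distance Inequality for Unbounded Vectors

By rescaling, we assume $\mathsf c(X_i)\le1/3$ in this section and the next. For a continuous map $\xi:\mathbb R^p\to\mathbb R^p$, define

$$D_\xi(x,y)=\min_{0\le\pi\le1}\big\{|x-y-\pi\xi(x)|^2+\pi^2\big\}.$$

This is the squared distance with one shortcut: moving from $x$ to $x-\xi(x)$ costs at most one. For any cost $D$, write $D(x,K)=\inf_{y\in K}D(x,y)$.

**Proposition 4.** *Let $X_1,\dots,X_n$ be independent with $\mathsf c(X_i)\le1/3$. There are continuous maps $\xi_i$ with $\mathbb Ee^{|\xi_i(X_i)|^2}\le3$ such that $\mathcal D(x,y)=\sum_iD_{\xi_i}(x_i,y_i)$ satisfies*

$$\mathbb P[X\in K]\ \mathbb Ee^{\kappa_1\mathcal D(X,K)}\le e$$

*for every nonempty closed convex $K$. Here $\kappa_1\in(0,1/2)$ is universal.*

The *length* of each shortcut is sub-Gaussian, with no dependence on the dimension. We first construct the shortcut for one block and then take products.

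### 4.1 The Convex Core

**Lemma 5.** *Let $X$ have law $\mu$ with $\mathsf c(X)\le1/3$, and let $0<\eta\le1$. There is a closed convex set $K_0$, with nearest-point projection $\Pi$, such that $\xi(x)=x-\Pi x$ satisfies $\mathbb Ee^{|\xi(X)|^2}\le3$ and*

$$\mu(K)\,\mathbb Ee^{D_\xi(X,K)/100}\le e^\eta\quad\text{for every nonempty closed convex }K.$$

The core $K_0$ plays the role of a truncation interval. We choose it by an extremal argument, in the spirit of pruning a graph to obtain an expander.

*Proof.* Only sets with $\mu(K)>0$ matter. Let $h=d(X,K)$. Since $h$ vanishes when $X\in K$, convex concentration gives $\mu(K)\le2e^{-9(\mathbb Eh)^2}$. It also gives

$$\mathbb Ee^{2(h-\mathbb Eh)^2}\le1+\int_0^\infty4e^{-7s}\,ds=\tfrac{11}7 .$$

As $h^2\le2(\mathbb Eh)^2+2(h-\mathbb Eh)^2$, we obtain

$$\mathbb Ee^{d(X,K)^2}\le\tfrac{11}7\big(2/\mu(K)\big)^{2/9}\le2/\mu(K). \tag{3}$$

The task is to reduce the factor $2$ to $e^\eta$. On closed convex sets of measure at least $1/4$, define

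$$\Phi(K)=\mathbb Ee^{d(X,K)^2}-32\,\mu(K^c).$$

Then $\Phi(\mathbb R^p)=1$, and (3) gives $\Phi(K)\le8-32\mu(K^c)$. Choose $K_0$ with $\Phi(K_0)\ge\sup\Phi-\eta\ge0$. It follows that $\mu(K_0)\ge3/4$, so $\mathbb Ee^{|\xi(X)|^2}\le3$ by (3).

Suppose $\mu(K)\ge1/2$. Then $\mu(K\cap K_0)\ge1/4$, so $\Phi(K\cap K_0)\le\Phi(K_0)+\eta$. Hence

$$\mathbb E\big[e^{d(X,K\cap K_0)^2}-e^{|\xi(X)|^2}\big]\le32\mu(K^c)+\eta .$$

Every $y\in K_0$ satisfies $|x-y|^2\ge|\xi(x)|^2+|\Pi x-y|^2$. Therefore $d(x,K\cap K_0)^2\ge|\xi(x)|^2+d(\Pi x,K)^2$, and

$$\mathbb E\big[e^{d(\Pi X,K)^2}-1\big]\le32\mu(K^c)+\eta .$$

Now $D_\xi(x,K)$ vanishes on $K$ and is always at most $1+d(\Pi x,K)^2$. Thus

$$\mathbb E\big[e^{D_\xi(X,K)}-1\big]\le(e-1)\mu(K^c)+e\big(32\mu(K^c)+\eta\big)\le100\big(\mu(K^c)+\eta\big).$$

By concavity, $\mathbb Ee^{D_\xi(X,K)/100}\le1+\mu(K^c)+\eta\le e^\eta/\mu(K)$.

If $\mu(K)<1/2$, use $D_\xi(x,K)\le d(x,K)^2$. By (3) and Jensen's inequality, the same expectation is at most $(2/\mu(K))^{1/100}\le1/\mu(K)$. ∎

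### 4.2 From One Block to Many

To take products, we pass to an infimum convolution inequality of the kind introduced by Maurey [Mau91]. For translation-invariant costs on the line, such inequalities were derived from tail conditions in [FMNW18, GRSST18].

Call a continuous cost $D\ge0$ *admissible* if it is convex in its second argument and

$$D(x,x+\theta(y-x))\le\theta^2D(x,y)\quad\text{for }0\le\theta\le1.$$

The cost $D_\xi$ is admissible. Convexity follows from partial minimization, and the inequality follows on replacing $\pi$ by $\theta\pi$.

**Lemma 6.** *There is a universal $\kappa\in(0,1)$ with the following property. Let $X$ have law $\mu$, let $D$ be admissible, and let $0<\eta\le1$. Suppose $\mu(K)\mathbb Ee^{D(X,K)}\le e^\eta$ for all nonempty closed convex $K$. Then every finite convex $f$ that is bounded below satisfies*

$$\mathbb Ee^{Qf(X)}\,\mathbb Ee^{-f(X)}\le e^\eta,\qquad Qf(x):=\inf_y\{f(y)+\kappa D(x,y)\}. \tag{4}$$

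The proof is in Appendix A.

*Proof of Proposition 4.* Apply Lemmas 5 and 6 to each block, with $\eta=1/n$ and cost $D_{\xi_i}/100$. Maurey's tensorization argument works for these costs, as we now check.

Suppose that (4) holds on two factors, with operators $Q_1,Q_2$ and parameters $\eta_1,\eta_2$. Let $Q$ correspond to the sum of their costs. For $f$ finite, convex and bounded below, set

$$\phi(y_2)=\log\mathbb E\exp\big(Q_1[f(\cdot,y_2)](X_1)\big).$$

This function is convex, by partial minimization and Hölder's inequality, and it is bounded below. The first factor gives $e^{-\phi(y_2)}\ge e^{-\eta_1}\mathbb Ee^{-f(X_1,y_2)}$, so $\phi$ is finite. The definition of $Q$ gives $\mathbb Ee^{Qf(X_1,x_2)}\le e^{Q_2\phi(x_2)}$. Applying (4) to $\phi$,

$$\mathbb Ee^{Qf}\le\frac{e^{\eta_2}}{\mathbb Ee^{-\phi}}\le\frac{e^{\eta_1+\eta_2}}{\mathbb Ee^{-f}} .$$

By induction, (4) holds for $X$ with cost $\mathcal D/100$ and $\eta=1$. Take $f=k\,d(\cdot,K)$, so that $\mathbb Ee^{-f}\ge\mathbb P[X\in K]$. Since $\mathcal D(x,\cdot)$ is continuous and coercive, $Qf(x)$ increases to $\kappa\mathcal D(x,K)/100$ as $k\to\infty$. Monotone convergence proves the claim with $\kappa_1=\kappa/100$. ∎

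## 5 Concentration of Partially Observed Linear Images

We use three standard facts.

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$ with probability at most $2e^{-t^2/(2L^2)}$ [LT91].
- **(F2)** If $\zeta_1,\dots,\zeta_n$ are independent vectors with $|\zeta_i|\le1$, then $\mathsf c((\zeta_1,\dots,\zeta_n))\lesssim1$ [Tal95, Mau91].
- **(F3)** Let $m$ have independent coordinates. For a set $\mathcal A$, let $k(m)=\min_{m^1,m^2\in\mathcal A}\#\{j:m_j\notin\{m_j^1,m_j^2\}\}$. Then $\mathbb E2^{k(m)}\le\mathbb P[m\in\mathcal A]^{-2}$ [Tal95, Theorem 3.1.1].

The effect of the shortcuts on $\sum_iA_iX_i$ is measured by the seminorm

$$Z_u(x_1,\dots,x_n)=\sup\Big\{\Big|\sum_i\pi_iA_ix_i\Big|:\ \pi\in[-1,1]^n,\ |\pi|^2\le u\Big\}.$$

It is $a$-Lipschitz and even in each block, and $Z_{su}\le\sqrt s\,Z_u$ for $s\ge1$. The next two lemmas, proved in Appendix B, will control it. Below, $g,g_1,g_2,\dots$ are standard normal variables, independent of each other and of everything else.

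**Lemma 7.** *If a random vector $\xi$ satisfies $\mathbb Ee^{|\xi|^2}\le3$, there is a random vector $\zeta$ with $|\zeta|\le1$ such that $\mathbb E\phi(\xi)\le\mathbb E\phi(Cg\zeta)$ for every finite even convex $\phi$.*

**Lemma 8.** *For deterministic vectors $\psi_1,\dots,\psi_n$,*

$$\mathbb E\Big\|\sum_ig_i^2\psi_i\psi_i'\Big\|\le2\Big\|\sum_i\psi_i\psi_i'\Big\|+16\,\beta(|\psi_1|,\dots,|\psi_n|)^2 .$$

Take independent $\zeta_i$ associated by Lemma 7 with the vectors $\xi_i(X_i)$ of Proposition 4. Their laws do not depend on the matrices $A_i$. Put

$$z_u=\mathbb EZ_u(g_1\zeta_1,\dots,g_n\zeta_n).$$

**Proposition 9.** *Let $f$ be convex and 1-Lipschitz, and let $F(x)=f(\sum_iA_ix_i)$. For every $u\ge1$,*

$$\|F(X)-\mathbb EF(X)\|_{L_u}\lesssim a\sqrt u+z_u, \tag{5}$$

$$z_u\lesssim\sqrt u\,\big(a+\mathbb E\beta(|A_1\zeta_1|,\dots,|A_n\zeta_n|)\big)\le\sqrt u\,(a+b). \tag{6}$$

*Proof.* Write $\xi=(\xi_i(X_i))_i$, $g\zeta=(g_i\zeta_i)_i$ and $\Delta_u=a\sqrt u+z_u$. Applying Lemma 7 to $Z_u^u$, one block at a time, gives $\|Z_u(\xi)\|_{L_u}\lesssim\|Z_u(g\zeta)\|_{L_u}$.

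For fixed $\zeta$, the function $Z_u(g\zeta)$ is $a$-Lipschitz in $g$. Its average over $g$ is convex and $a$-Lipschitz in $\zeta$, because $\mathbb E_g|g\zeta-g\tilde\zeta|\le|\zeta-\tilde\zeta|$. Facts (F1) and (F2) therefore give

$$r_u:=a\sqrt u+e\,\|Z_u(\xi)\|_{L_u}\lesssim\Delta_u .$$

Let $K=\{F\le t\}$. If $\mathcal D(X,K)\le u$, then

$$X_i=y_i+\alpha_i+\pi_i\xi_i(X_i)$$

for some $y\in K$ and $\pi\in[0,1]^n$ with $|\alpha|^2+|\pi|^2\le u$. In that case $F(X)\le t+a\sqrt u+Z_u(\xi)$. Proposition 4 and Markov's inequality yield

$$\mathbb P[F\le t]\,\big(\mathbb P[F>t+r_u]-e^{-u}\big)\le e^{1-\kappa_1u}.$$

Let $t_0$ be a median of $F(X)$. Use this inequality with $t=t_0$ and with $t\uparrow t_0-r_u$. For $u\ge2$ we get

$$\mathbb P[\,|F-t_0|>r_u\,]\le15e^{-\kappa_1u}.$$

Replace $u$ by $su/\kappa_1$ and use $\Delta_{su}\le\sqrt s\,\Delta_u$. For all $s,u\ge1$,

$$\mathbb P\big[\,|F-t_0|>C\sqrt s\,\Delta_u\,\big]\le15e^{-su}.$$

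Integration in $s$ gives $\|F-t_0\|_{L_u}\lesssim\Delta_u$, which implies (5).

For (6), put $\psi_i=A_i\zeta_i$. Then $Z_u(g\zeta)^2\le u\|\sum_ig_i^2\psi_i\psi_i'\|$ and $\sum_i\psi_i\psi_i'\preceq\sum_iA_iA_i'\preceq a^2I$. Apply Lemma 8 conditionally on $\zeta$. ∎

*Proof of Theorem 3.* Let the $A_i$ be the coordinate embeddings, so that $a=1$. For any $\ell>0$,

$$Z_u(g\zeta)^2\le u\ell+\sum_i(g_i^2-\ell)_+,\qquad\text{so}\qquad z_u^2\le u\ell+4ne^{-\ell/2}.$$

Take $\ell=2\log(e+n/u)$ and apply (5). ∎

*Proof of the upper bounds in Theorem 2.* Let $Y=\sum_iA_iX_i$, let $f$ be convex and 1-Lipschitz, and set $\phi(m)=\mathbb E_Yf(\operatorname{diag}(m)Y)$. Independence and centering give $\mathbb EY_j^2\lesssim a^2$. The function $\phi$ is convex, and

$$|\phi(m)-\phi(\tilde m)|\le\Big(\sum_j(m_j-\tilde m_j)^2\,\mathbb EY_j^2\Big)^{1/2}\lesssim a\,|m-\tilde m|.$$

By (F2), $\|\phi(m)-\mathbb E\phi(m)\|_{L_u}\lesssim a\sqrt u$. Let $z_u(m)$ denote $z_u$ for the matrices $MA_i$. Applying (5) conditionally on $m$ gives

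$$\|f(MY)-\mathbb Ef(MY)\|_{L_u}\lesssim a\sqrt u+\|z_u(m)\|_{L_u}. \tag{7}$$

By (6), $z_u(m)\lesssim\sqrt u(a+b)$ for every $m$. Hence $\mathsf C\lesssim a+b$ by (2).

For the second bound, we first estimate the mean of $z_u(m)$. Given $\zeta$, the quantity $|MA_i\zeta_i|$ is a convex $\gamma$-Lipschitz function of $m$ with mean at most $\sqrt{1-\delta}\,\|A_i\|$. By (F2) and a union bound,

$$\mathbb E\max_i\big(|MA_i\zeta_i|-\sqrt{1-\delta}\,\|A_i\|\big)_+\lesssim\gamma\sqrt{\log(n+1)} .$$

Adding $s$ to every argument of $\beta$ increases it by at most $s\sqrt{\log(n+1)}$. Thus (6) gives

$$\mathbb Ez_u(m)\lesssim\sqrt u\,\big(a+\sqrt{1-\delta}\;b+\gamma\log(n+1)\big). \tag{8}$$

Next, a mask with at most $k$ ones has $z_u(m)\lesssim a(\sqrt u+\sqrt k)$. To see this, take a $1/2$-net of the unit sphere on its support, of size at most $5^k$. For each $v$ in the net and fixed $\zeta$, the variable

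$$\sup\Big\{\sum_i\pi_ig_i\langle v,A_i\zeta_i\rangle:\ \pi\in[-1,1]^n,\ |\pi|^2\le u\Big\}$$

has mean at most $a\sqrt u$ and is $a$-Lipschitz in $g$. The claim follows from (F1) and a union bound.

Finally, apply (F3) to $\mathcal A=\{m:z_u(m)\le2\mathbb Ez_u(m)\}$, which has probability at least $1/2$. The support of any mask $m$ is covered by the supports of two masks in $\mathcal A$ and $k(m)$ further coordinates. Since $z_u$ is monotone and subadditive in the support,

$$z_u(m)\le4\,\mathbb Ez_u(m)+Ca\big(\sqrt u+\sqrt{k(m)}\big).$$

As $\mathbb E2^{k(m)}\le4$, we have $\|\sqrt{k(m)}\|_{L_u}\lesssim\sqrt u$. Together with (7), (8) and (2), this completes the proof. ∎

## 6 Conclusions

Convex concentration of independent innovations passes to the partially observed trajectory in every dimension. The loss relative to Gaussian noise is an additive logarithmic term governed by the observability Gramian, and this term is attained for every stable transition matrix. The same description holds for arbitrary linear images of independent vectors. What remains open is the exact order when almost all entries are missing and individual entries of the impulse response are large.

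## A Proof of Lemma 6

Shift $f$ so that $0$ is a median. Write

$$F(t)=\mu(f\le t),\qquad D_t(x)=D(x,\{f\le t\}),\qquad S=\mathbb Ee^{-f}.$$

Convexity and admissibility give, whenever $F(t)>0$ and $0\le\theta\le1$,

$$Qf\le(1-\theta)f+\theta t+\kappa\theta^2D_t. \tag{9}$$

Throughout, $\kappa$ is a sufficiently small universal constant.

**Step 1: reduction to nearly constant functions.** Suppose $F(t)^\kappa\ge Se^t$ for some $t$. Then (9) with $\theta=1$ and Jensen's inequality give

$$S\,\mathbb Ee^{Qf}\le Se^t\big(e^\eta/F(t)\big)^\kappa\le e^\eta,$$

and we are done. So assume $F(t)\le(Se^t)^{1/\kappa}$ for all $t$.

The function $h=e^{-f}/S$ has mean one and satisfies $\mu(h\ge s)\le s^{-1/\kappa}$. Hence

$$\mathbb E(1-h)_+=\mathbb E(h-1)_+\le2\kappa .$$

Since $1/S$ is a median of $h$, we get $|1/S-1|\le4\kappa$. Thus $S\le e^{5\kappa}$, and $h\le0.9$ on $\{f>1/8\}$. It follows that

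$$F(-t)\le e^{5-t/\kappa}\quad(t>0),\qquad \mu(f>1/8)\le20\kappa\le1/8. \tag{10}$$

Let $R=e^{Qf}+e^{-f}-2$. Since $xy\le e^{x+y-2}$ for $x,y\ge0$, it suffices to prove $\mathbb ER\le\eta$.

**Step 2: below the median.** Put $\omega=\sup_{t>0}t^2F(-t)^{1/4}$, which is finite by (10). We have

$$F(-t)^{1/2}\le\min\{1,\omega^2t^{-4}\},\qquad \sinh(t)F(-t)^{1/2}\le e^{5/2}t,$$

the second by (10). Since $Qf\le f$,

$$\mathbb E[R\,\mathbf 1_{f<0}]\le\int_0^\infty2\sinh(t)F(-t)\,dt\le2e^{5/2}\int_0^\infty t\min\{1,\omega^2t^{-4}\}\,dt\le25\omega. \tag{11}$$

**Step 3: above the median.** Let $v=\min\{f_+,1/8\}$. On $\{f\ge0\}$, apply (9) pointwise with $\theta=8v$ and $t=v/2$. Whether or not $f\le1/8$, this gives

$$Qf\le v-4v^2+64\kappa v^2D_{v/2}.$$

We have $e^{v-4v^2}+e^{-v}-2\le-2v^2$ and $64e^{v-4v^2}\le70$. Also $e^{\lambda D}\le1+\lambda(e^D-1)$ for $0\le\lambda\le1$. Since $D_s$ is nonincreasing in $s$,

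$$v^2(e^{D_{v/2}}-1)\le H:=8\int_0^{1/8}s\,(e^{D_s}-1)\,ds .$$

Combining these estimates,

$$R\le-2v^2+70\kappa H\quad\text{on }\{f\ge0\}. \tag{12}$$

For $s\ge0$ we have $F(s)\ge1/2$, so the hypothesis gives $\mathbb E[e^{D_s}-1]\le2\big(2\eta+\mu(f>s)\big)$. Integrating,

$$\mathbb EH\le\eta/4+8\,\mathbb Ev^2. \tag{13}$$

**Step 4: compensating for Step 2.** If $\omega=0$, then (11)–(13) finish the proof. Otherwise, choose $t>0$ such that $\sigma=F(-t)$ satisfies $t^2\sigma^{1/4}\ge\omega/2$. By (10) and Markov's inequality, the set

$$E=\{0\le f\le1/8,\ \ D_{-t}\le\log(8e/\sigma)\}$$

has measure at least $\frac12-\frac18-\frac18=\frac14$.

Take $\theta=1600\,t\sigma^{1/4}$. By (10), $\theta\le C\kappa\le1$ and $\theta t\le C\kappa^2\le1$. Since $\sigma^{1/4}\log(8e/\sigma)$ is bounded on $(0,1]$, we also have $\kappa\theta^2\log(8e/\sigma)\le\theta t/2$. Thus (9) at level $-t$ gives $Qf\le v-\theta t/2$ on $E$. Consequently,

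$$R\le2\cosh v-2-\theta t/4\le\tfrac32v^2-200\omega\quad\text{on }E.$$

Averaging this bound with (12) on $E$, and using (12) elsewhere, we obtain

$$R\le-\tfrac14v^2+70\kappa H-100\omega\mathbf 1_E\quad\text{on }\{f\ge0\}.$$

Together with (11) and (13), this gives

$$\mathbb ER\le25\omega-25\omega+\big(560\kappa-\tfrac14\big)\mathbb Ev^2+18\kappa\eta\le\eta .\qquad∎$$

## B Proofs of Lemmas 7 and 8

Lemma 7 is a vector version of the classical comparison of symmetric variables through their tails [LT91, Lemma 4.6].

*Proof of Lemma 7.* We may assume $\phi(0)=0$. Then $\phi$ is nonnegative and nondecreasing along rays. Let $w=1/\mathbb P_g[|g|\ge|\xi|]$. The Gaussian tail bound $\mathbb P[|g|\ge r]\gtrsim e^{-r^2}$ shows that $\bar w=\mathbb Ew$ lies in $[1,C]$.

Let $\zeta$ have the law of $\xi/|\xi|$ under the probability measure with density $w/\bar w$, where $0/0=0$. Pointwise, $\phi(\xi)\le w\,\mathbb E_g\phi(g\xi/|\xi|)$. Therefore

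$$\mathbb E\phi(\xi)\le\bar w\,\mathbb E\phi(g\zeta)\le\mathbb E\phi(\bar wg\zeta)\le\mathbb E\phi(Cg\zeta).\qquad∎$$

With $\max_i|\psi_i|\sqrt{\log(n+1)}$ in place of $\beta$, Lemma 8 is a standard bound of Rudelson's type [Rud99]. Rearranged quantities like $\beta$ appear for matrices with independent entries in [LHY18]. We obtain $\beta$ by inserting a diagonal weight into the matrix Laplace transform method. That method rests on [Tro12, Corollary 3.3]: for a fixed symmetric $S$ and a random symmetric $Y$,

$$\mathbb E\operatorname{tr}e^{S+Y}\le\operatorname{tr}e^{S+\log\mathbb Ee^Y}. \tag{14}$$

*Proof of Lemma 8.* Order the vectors by decreasing length and write $\beta$ for $\beta(|\psi_1|,\dots,|\psi_n|)$, which we may assume is positive. By Gram–Schmidt, we may also assume $\psi_i\in\operatorname{span}(e_1,\dots,e_i)\subset\mathbb R^n$. Put

$$L=\operatorname{diag}\big(\log2,\dots,\log(n+1)\big),\qquad \varphi_i=L^{1/2}\psi_i/(2\beta).$$

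Then $|\varphi_i|^2\le1/4$. Since $-\frac12\log(1-2s)\le2s$ for $0\le s\le1/4$, we have $\log\mathbb E\exp(g_i^2\varphi_i\varphi_i')\preceq2\varphi_i\varphi_i'$. Iterating (14) gives

$$\mathbb E\operatorname{tr}\exp\Big(-2L+\sum_i(g_i^2-2)\varphi_i\varphi_i'\Big)\le\operatorname{tr}e^{-2L}=\sum_{j=1}^n(j+1)^{-2}\le1 .$$

Let $\lambda$ be the positive part of the largest eigenvalue of the random matrix in the exponent. Then $\mathbb E\lambda\le1$, and

$$\sum_i(g_i^2-2)\varphi_i\varphi_i'\preceq2L+\lambda I\preceq2(1+\lambda)L .$$

Multiplying on both sides by $2\beta L^{-1/2}$ gives

$$\sum_ig_i^2\psi_i\psi_i'\preceq2\sum_i\psi_i\psi_i'+8\beta^2(1+\lambda)I.$$

Take norms and expectations. ∎

## C Lower Bounds and Proof of Theorem 1

*Proof of the lower bound in Theorem 2.* We use two choices of $Y=\sum_iA_iX_i$.

First take $X_i\sim\mathcal N(0,I/2)$, so that $\mathsf c(X_i)\le1$ by (F1). Let $v$ be a top left singular vector of $[A_1\cdots A_n]$. The centered variable $\langle v,MY\rangle$ satisfies

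$$\mathbb P[\,|\langle v,MY\rangle|\ge t\,]\ge(1-\delta)^N\,\mathbb P[\,a|g|\ge\sqrt2\,t\,].$$

Letting $t\to\infty$ gives $\mathsf c(MY)\ge a$.

The second choice uses rare shocks, as in the scalar example of [HT23]. Fix a set $J$ of $k$ indices and unit vectors $v_i$. For $i\notin J$ let $X_i=0$. For $i\in J$ let $X_i=\pm\sqrt{\log(k+1)}\,v_i$ with probability $1/(4k)$ each, and $X_i=0$ otherwise. Then $\mathbb Ee^{|X_i|^2}\le2$, so $\mathsf c(X_i)\lesssim1$.

The variable $V=|MY|$ vanishes with probability at least $1/2$. By Cauchy–Schwarz, $\operatorname{Var}V\ge\frac12\mathbb EV^2$. Therefore

$$2\,\mathsf c(MY)^2\ge\operatorname{Var}V\ge\frac{(1-\delta)\log(k+1)}{4k}\sum_{i\in J}|A_iv_i|^2. \tag{15}$$

Let $k$ attain the maximum defining $b$, let $J$ index the $k$ matrices of largest norm, and let $v_i$ be their top right singular vectors. After rescaling by a universal constant, (15) gives $\mathsf C\gtrsim\sqrt{1-\delta}\;b$. ∎

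*Proof of Theorem 1.* We have $\operatorname{vec}W=\Psi_n(\epsilon_0',\dots,\epsilon_{n-1}')'$, where $\Psi_n$ is the block lower triangular Toeplitz matrix with blocks $B^{t-s}$. Let $A_1,\dots,A_n$ be its block columns. Parseval's identity gives $\|\Psi_n\|\le\vartheta_1$, and

$$|A_tv|^2=\sum_{j=0}^{n-t}|B^jv|^2\le v'Gv .$$

The upper bound on $\mathsf C_{\rm vec}$ follows from Theorem 2. For $\mathsf C_{\rm ent}$, apply Theorem 2 to the $np$ individual columns. When $(j-1)n<i\le jn$, the $i$th largest column norm is at most $\sqrt{G_{(j)}}$, which gives the stated bound.

For the lower bounds, assume $n\ge4\vartheta_1$. Choose $|z|=1$ and a complex unit vector $v$ with $|(I-Bz)v|=1/\vartheta_1$. The trajectory $w_t=tz^{-t}v$ has $|W|^2\ge n^3/3$, and its inputs are

$$w_t-Bw_{t-1}=z^{-t}\big[v+(t-1)(I-Bz)v\big].$$

Their total norm is at most $\sqrt n+|W|/\vartheta_1\le2|W|/\vartheta_1$. Real and complex spectral norms agree, so $\|\Psi_n\|\ge\vartheta_1/2$. The Gaussian example has i.i.d. entries, and it therefore gives the term $\vartheta_1$ for both $\mathsf C_{\rm vec}$ and $\mathsf C_{\rm ent}$.

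Next, for real $v$, Parseval's identity applied to $(I-Bz)^{-2}v=\sum_j(j+1)z^jB^jv$ gives

$$\sum_{j\ge0}(j+1)^2|B^jv|^2\le\vartheta_1^2\,v'Gv .$$

The terms with $j\ge n/2\ge2\vartheta_1$ thus contribute at most a quarter of $v'Gv$. At least half of the block columns contain all the other terms, so

$$\frac1n\sum_{t=1}^n|A_tv|^2\ge\frac38\,v'Gv. \tag{16}$$

For $\mathsf C_{\rm vec}$, apply (15) to all $n$ blocks, with every $v_t$ equal to the same top eigenvector of $G$. By (16),

$$\mathsf C_{\rm vec}\gtrsim\sqrt{1-\delta}\;\vartheta_3\sqrt{\log n}.$$

For $\mathsf C_{\rm ent}$, fix $j$ and take the $j$ coordinates with the largest diagonal entries of $G$. Apply (15) to the $nj$ scalar innovations in these coordinates, and apply (16) to the corresponding coordinate vectors. This gives

$$\mathsf C_{\rm ent}\gtrsim\sqrt{(1-\delta)\,G_{(j)}\log(nj)}.$$

All of these examples are i.i.d. in time. ∎
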